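# A GOLDEN RATIO THRESHOLD FOR AN INTERIOR POINT NEWTON METHOD ON DEGENERATE NNLS PROBLEMS WITH NONNEGATIVE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior point method of Bellavia, Macconi and Morini for nonnegative least squares contains an exponent $s\in(1,2]$ and converges with q-order $s$ at degenerate solutions. We study how far this rate can be improved when the Newton equations are solved exactly. For problems where $A^TA$ has nonnegative entries and the solution has at most $\nu$ degenerate components, q-quadratic convergence is guaranteed if and only if $s>s_\nu$. The thresholds $s_\nu=1,\ \sqrt2,\ 1.521\ldots$ are explicit algebraic numbers that increase to the golden ratio. Without the sign condition, the q-order $s$ cannot be improved for any $s$, even with at most three variables.

**Key words.** nonnegative least squares, degeneracy, affine scaling, order of convergence, lower bounds.

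## 1. Introduction

We consider the Nonnegative Least Squares (NNLS) problem

$$\min_{x\ge0}\ \tfrac12\|Ax-b\|^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $n$ and the norm is Euclidean. We write $H=A^TA$ and $g(x)=Hx-A^Tb$, and denote the solution by $x^*$. An index $i$ is degenerate if $x_i^*=g_i(x^*)=0$.

Degeneracy is a known obstacle to fast convergence, both for primal-dual interior point methods [7] and for the affine scaling method of Coleman and Li [3]. Heinkenschloss, Ulbrich and Ulbrich [5] removed it for affine scaling by projecting the step and by modifying the Newton matrix when $x_i^s\le g_i(x)\le x_i^{1/s}$. They proved local q-order $s$ for $1<s\le2$. Bellavia, Macconi and Morini [2] built a globally convergent NNLS method with the same order on this iteration; see [1] for later developments. Kanzow and Klug [6] obtained quadratic convergence with a different scaling, which uses active set identification in the sense of [4].

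The choice of $s$ involves a trade-off. An active constraint with a small multiplier $g_i(x^*)$ is recognized once $x_i$ falls below roughly $g_i(x^*)^s$, which favours a small exponent. The known rate favours $s=2$. To our knowledge, no order better than $s$ has been proved at degenerate solutions for $s<2$, nor has this order been shown to be sharp.

We address both questions for the method of [2] with exact linear solves. For $\nu\ge2$, let $s_\nu$ be the positive root of

$$\lambda^\nu=1+(1+\lambda+\dots+\lambda^{\nu-2}), \tag{1.2}$$

and let $s_1=1$. Then $s_2=\sqrt2$, $s_3\approx1.521$, $s_4\approx1.566$, and $s_\nu$ increases to $\varphi=(1+\sqrt5)/2$. Our results are the following.

* Suppose that $H$ is entrywise nonnegative, as is typical in image restoration, and that there are $\nu$ degenerate indices. If $s>s_\nu$, convergence is q-quadratic from every positive starting point. In particular, every $s\in[\varphi,2]$ gives quadratic convergence on this class.
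* Each threshold is exact. If $s_{\nu-1}<s\le s_\nu$, there are runs of order exactly $s_\nu$ on problems with $\nu$ degenerate indices, a positive matrix $A$, and condition number arbitrarily close to one. For $s_{\nu-1}<s<s_\nu$, the r-order is $s_\nu$ on an open set of starting points.
* If no sign condition is imposed, then for every $s\in(1,2]$ some run with $n\le3$ has no q-order larger than $s$.

The proofs follow the size of $\min\{x_i,g_i(x)\}$ relative to the error. A slower than quadratic step uses up a degenerate index at which this quantity is unusually small. When $H\ge0$, the safeguard that keeps the iterates positive limits how quickly it can become small again. The threshold $s_\nu$ is the point at which $\nu$ indices can just take turns.

Section 2 describes the method and estimates one step. Sections 3 and 4 prove the two sides of the threshold, and Section 5 treats matrices of arbitrary sign.

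## 2. The iteration near the solution

### 2.1. The method

With $g^*=g(x^*)$, let

$$\mathcal I=\{i:x_i^*>0\},\qquad \mathcal A=\{i:g_i^*>0\},\qquad \mathcal N=\{i:x_i^*=g_i^*=0\},\qquad \nu=|\mathcal N|.$$

At a point $x>0$ we write $g_i=g_i(x)$ and define

$$\theta_i=\begin{cases}g_i/x_i&\text{if } g_i>0 \text{ and either } g_i<x_i^s \text{ or } x_i<g_i^s,\\ 0&\text{otherwise.}\end{cases} \tag{2.1}$$

The matrix $\Theta=\operatorname{diag}(\theta_i)$ is the positive semidefinite matrix $D^{-1}E$ of [2]. The Newton point $y=x-(H+\Theta)^{-1}g(x)$ is characterized by

$$g_i(y)=\theta_i(x_i-y_i),\qquad i=1,\dots,n. \tag{2.2}$$

Let $P(y)=\max\{y,0\}$ and $y^-=P(y)-y$. For a fixed $\sigma\in(0,1)$, the trial point is

$$x^+=\delta x+(1-\delta)P(y),\qquad \delta=\min\{1-\sigma,\ \|P(y)-x\|\}. \tag{2.3}$$

Since $g$ is affine,

$$g(x^+)=\delta g(x)+(1-\delta)\big(g(y)+Hy^-\big). \tag{2.4}$$

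Put $\psi(p)=g(x)^Tp+\frac12p^T(H+\Theta)p$. The trial point is accepted if $\psi(x^+-x)\le\beta\psi(p^C)$, where $\beta\in(0,1)$ is fixed and $p^C$ is a scaled Cauchy step. Otherwise the step is combined with $p^C$. The only further fact we need is that the iterates converge to $x^*$ from every positive starting point [2, Theorem 2.2].

Iterates are denoted by $x^k$, and errors by $\varepsilon=\|x-x^*\|$, $\varepsilon^+=\|x^+-x^*\|$ and $\varepsilon_k=\|x^k-x^*\|$. A run has q-order $p$ if $\varepsilon_{k+1}=O(\varepsilon_k^p)$. It has r-order exactly $\lambda$ if $|\log\varepsilon_k|^{1/k}\to\lambda$, and this excludes every q-order above $\lambda$; see [8, Chapter 9]. The notation $a\asymp a'$ means that $a/a'$ lies between two positive constants. Constants may depend on the problem and on the parameters of the method.

### 2.2. Estimates for one step

The following lemma is essentially contained in [2, 5]. We prove it because we need the componentwise bounds, and acceptance on a whole neighbourhood.

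**LEMMA 2.1.** *As $x\to x^*$ with $x>0$ and $x\ne x^*$,*

$$\|y-x^*\|=O(\varepsilon^s),\qquad g_i(y)=O(\varepsilon^2)\ \ (i\in\mathcal I),\qquad y_i=O(x_i\varepsilon)\ \ (i\in\mathcal A). \tag{2.5}$$

*For small $\varepsilon$, the vector $y^-$ vanishes on $\mathcal I$, the trial point is accepted, and*

$$\delta=\|P(y)-x\|=\varepsilon+O(\varepsilon^s),\qquad \varepsilon^+\le\|y-x^*\|+2\varepsilon^2. \tag{2.6}$$

*Proof.* Let $T=(I+\Theta)^{-1}$. Then (2.2) reads

$$(TH+I-T)(y-x^*)=w,\qquad w_i=\frac{\theta_i(x_i-x_i^*)-g_i^*}{1+\theta_i}.$$

The matrix on the left is nonsingular for every diagonal $T$ with entries in $[0,1]$. Indeed, a null vector $d$ satisfies $d_i(Hd)_i\le0$ for all $i$, so $d=0$. By compactness the inverses are uniformly bounded.

For $i\in\mathcal I$ we have $\theta_i=O(\varepsilon)$ and $w_i=O(\varepsilon^2)$. For $i\in\mathcal A$ we have $\theta_i=g_i/x_i$ and $w_i=x_i(g_i-g_i^*)/(x_i+g_i)=O(\varepsilon^2)$. For $i\in\mathcal N$, either $w_i=0$ or

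$$0<w_i=\frac{x_ig_i}{x_i+g_i}\le\min\{x_i,g_i\}\le\max\{x_i,g_i\}^s=O(\varepsilon^s).$$

This proves the first bound in (2.5). The other two follow from (2.2), which for $i\in\mathcal A$ gives $y_i=x_i(g_i-g_i(y))/g_i$. Clearly $y_i>0$ on $\mathcal I$ for small $\varepsilon$, and (2.6) follows from $\|P(y)-x^*\|\le\|y-x^*\|$.

The minimizer of $\psi$ is $y-x$, and $-\psi(y-x)\ge c\varepsilon^2$ for some $c>0$. Moreover,

$$2\big(\psi(P(y)-x)-\psi(y-x)\big)=(y^-)^THy^-+\sum_i\theta_i(y_i^-)^2.$$

The first term on the right is $O(\varepsilon^{2s})$. If $i\in\mathcal N$ and $y_i<0$, then $\theta_iy_i^-\le g_i(y)$ by (2.2), so the $i$th summand is $O(\varepsilon^{2s})$. For $i\in\mathcal A$ it is $O(x_i\varepsilon^2)$. The right-hand side is therefore $o(\varepsilon^2)$. By convexity, for small $\varepsilon$,

$$\psi(x^+-x)\le(1-\delta)\psi(P(y)-x)\le\beta\psi(y-x)\le\beta\psi(p^C).\qquad\square$$

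A run that comes close enough to $x^*$ thus stays close and follows (2.3) from then on. If $\nu=0$, the proof gives $w=O(\varepsilon^2)$, and convergence is q-quadratic. From now on $\nu\ge1$.

## 3. Quadratic convergence above the threshold

We first describe the thresholds in the form in which they arise. For $1\le\lambda\le2$ let

$$f_1(\lambda)=1,\qquad f_{j+1}(\lambda)=\frac{f_j(\lambda)+1}{\lambda}. \tag{3.1}$$

Each $f_j$ is nonincreasing, with $f_j(1)=j$ and $f_j(2)=1$. Hence $f_\nu(\lambda)=\lambda$ has a unique root in $[1,2)$, and multiplication by $\lambda^{\nu-1}$ shows that this root is $s_\nu$. Thus

$$s>s_\nu\iff f_\nu(s)<s. \tag{3.2}$$

For $1<\lambda<2$, the sequence $f_j(\lambda)$ increases strictly to $1/(\lambda-1)$. It follows that $s_\nu$ increases strictly to the positive root $\varphi$ of $\lambda(\lambda-1)=1$.

In this section we assume

$$H_{ij}\ge0\qquad\text{for } i\in\mathcal N,\ j\in\mathcal N\cup\mathcal A. \tag{3.3}$$

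This holds for every $b$ if $A$ is nonnegative. Put $m_i(x)=\min\{x_i,g_i(x)\}$.

**LEMMA 3.1.** *Assume (3.3). There are $K\ge2$ and $c>0$ such that the following statements hold for small $\varepsilon$.*

*i) If $i\in\mathcal N$ and $\theta_i=0$, then $m_i(x^+)\ge\delta\,m_i(x)$.*

*ii) If $\|y-x^*\|>K\varepsilon^2$, then some $i\in\mathcal N$ satisfies $\theta_i>0$ and $m_i(x^+)\ge c\,\varepsilon^+$.*

*Proof.* By (2.3), (2.4) and (3.3), every $i\in\mathcal N$ satisfies

$$x_i^+=\delta x_i+(1-\delta)\max\{y_i,0\},\qquad g_i(x^+)\ge\delta g_i+(1-\delta)g_i(y). \tag{3.4}$$

If $\theta_i=0$, then $g_i(y)=0$, which proves i).

For ii), let $d=y-x^*$ and let $\mu$ be the smallest eigenvalue of $H$. Then $\mu\|d\|^2\le\sum_id_i(Hd)_i$. By (2.5), the indices outside $\mathcal N$ contribute $O(\varepsilon^2\|d\|)$ to this sum. For large $K$ their contribution is at most $\mu\|d\|^2/2$. Hence some $i\in\mathcal N$ has

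$$y_i\,g_i(y)\ge\frac{\mu}{2\nu}\|d\|^2.$$

By (2.2) we have $\theta_i>0$, and so $g_i>0$. The same equation shows that $y_i$ and $g_i(y)$ cannot both be negative. They are therefore both positive. Each is $O(\|d\|)$, so each is at least a constant multiple of $\|d\|$. Finally, $\varepsilon^+\le2\|d\|$ by (2.6), and ii) follows from (3.4). $\square$

We call a step *slow* if $\|y-x^*\|>K\varepsilon^2$. All other steps satisfy $\varepsilon^+\le(K+2)\varepsilon^2$. The next theorem counts the slow steps.

**THEOREM 3.1.** *Assume (3.3) and $s_\nu<s\le2$. There is $\rho>0$ such that any run with $\varepsilon_{k_0}<\rho$ satisfies*

$$\varepsilon_{k+1}\le(K+2)\,\varepsilon_k^2$$

*for all $k\ge k_0$, with at most $\nu$ exceptions. In particular, convergence is q-quadratic from every positive starting point.*

*Proof.* For $0<\eta<s-1$ define

$$\tau_0=\frac{1+\eta}{1-\eta},\qquad \tau_{j+1}=\frac{\tau_j+1+\eta}{s-\eta}.$$

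We have

$$\frac{\tau+1+\eta}{2-\eta}\le\tau\qquad\text{for }\tau\ge\tau_0, \tag{3.5}$$

with equality at $\tau_0$. Since $s\le2$, it follows that $\tau_1\ge\tau_0$, and so $\{\tau_j\}$ is nondecreasing. As $\eta\to0$, $\tau_{\nu-1}\to f_\nu(s)$. By (3.2) we can fix $\eta$ with $\tau_{\nu-1}<s$.

Take $\rho<1$ so small that Lemmas 2.1 and 3.1 apply for $\varepsilon<\rho$, and that in this range

* $\delta\ge\varepsilon^{1+\eta}$ and $c\varepsilon\ge\varepsilon^{\tau_0}$;
* every step has $\varepsilon^+\le\varepsilon^{s-\eta}$, and every step that is not slow has $\varepsilon^+\le\varepsilon^{2-\eta}$;
* if $i\in\mathcal N$ and $m_i(x)\ge\varepsilon^{\tau_{\nu-1}}$, then $\theta_i=0$.

The last requirement can be met because $\max\{x_i,g_i\}^s=O(\varepsilon^s)$ and $\tau_{\nu-1}<s$.

At each slow step from $k_0$ on, mark one index given by Lemma 3.1 ii). Suppose that $i$ has been marked, and that $j\le\nu-1$ further slow steps have been completed since then. We claim that the current iterate satisfies

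$$m_i(x)\ge\varepsilon^{\tau_j},\qquad\text{and hence}\qquad\theta_i=0. \tag{3.6}$$

This holds immediately after the marking. If it holds at $x$, Lemma 3.1 i) gives $m_i(x^+)\ge\varepsilon^{\tau_j+1+\eta}$. After a slow step, the right-hand side is at least $(\varepsilon^+)^{\tau_{j+1}}$. After any other step it is at least $(\varepsilon^+)^{\tau_j}$, by (3.5). The claim follows by induction.

If there were more than $\nu$ slow steps, two of the first $\nu+1$ would mark the same index $i$. At most $\nu-1$ slow steps lie strictly between them, so (3.6) gives $\theta_i=0$ at the later one. This contradicts the choice of the marked index.

The final assertion follows from global convergence. $\square$

## 4. Slow convergence up to the threshold

We now construct runs in which the degenerate indices take turns forever. In this section $\nu\ge2$ and $s_{\nu-1}<s\le s_\nu$.

Let $\mathcal F=\mathcal I\cup\mathcal N$ and $G=(H_{\mathcal F\mathcal F})^{-1}$. We assume

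$$H_{ij}>0\quad\text{and}\quad G_{ij}<0\qquad\text{for all distinct } i,j\in\mathcal N. \tag{4.1}$$

For given index sets, this is an open condition on $A$. It holds for the positive matrices

$$A=\mu(I+\kappa\mathbf 1\mathbf 1^T),\qquad\mu,\kappa>0, \tag{4.2}$$

whose condition number is $1+n\kappa$. Any index sets can be realized by choosing complementary vectors $x^*,g^*\ge0$ and solving $A^Tb=Hx^*-g^*$.

Put $\lambda=s_\nu$ and $\xi_j=f_j(\lambda)$. Since $f_{\nu-1}$ is nonincreasing,

$$1=\xi_1<\dots<\xi_{\nu-1}\le s_{\nu-1}<s\le\xi_\nu=\lambda<2.$$

Define the nonnegative invertible matrix $B$ by

$$B\ell=(\ell_\nu,\ \ell_1+\ell_1,\ \ell_2+\ell_1,\ \dots,\ \ell_{\nu-1}+\ell_1)^T,\qquad \ell\in\mathbb R^\nu.$$

By (3.1), $B\xi=\lambda\xi$. Fix $\gamma\in(0,s-1]$ such that $\max\{\lambda,2/s\}\le2-2\gamma$ and $1+2\gamma\le\xi_j\le s-2\gamma$ for $1<j<\nu$.

Given a labelling of $\mathcal N$ as $1,\dots,\nu$, put $\ell_j=-\log x_j$. For a constant $\Gamma$ to be chosen, we call $x>0$ *admissible* if

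$$\varepsilon\le\Gamma x_1,\qquad g_j\ge x_1/\Gamma\quad(j\in\mathcal N), \tag{4.3}$$

$$(1+\gamma)\ell_1\le\ell_j\le(s-\gamma)\ell_1\quad(1<j<\nu),\qquad\ell_\nu\le(2-\gamma)\ell_1,\qquad x_\nu<g_\nu^s. \tag{4.4}$$

**LEMMA 4.1.** *Assume (4.1) and fix $\Gamma$ sufficiently large. Let $x$ be admissible with $x_1$ small enough. After the step, relabel the indices $\nu,1,\dots,\nu-1$ as $1,\dots,\nu$. Then $x^+$ satisfies (4.3), and*

$$\ell^+=B\ell+\pi,\qquad\pi=O(1). \tag{4.5}$$

*The remainder $\pi$ is continuous on the admissible set. If $n=\nu$, then $\pi=O(\exp(-\gamma\ell_1))$.*

*Proof.* We use the old labels. By (4.3), $\varepsilon\asymp x_1$ and $g_j\asymp x_1$ on $\mathcal N$. Hence (4.4) gives $\theta_j=0$ for $1\le j<\nu$ and $\theta_\nu=g_\nu/x_\nu$.

Put $r=g_\nu(y)=O(\varepsilon^s)$. By (2.2) and (2.5),

$$y_\nu=x_\nu(1-r/g_\nu)=x_\nu\big(1+O(x_1^{s-1})\big),\qquad (y-x^*)_{\mathcal F}=rG_{\cdot\nu}+O(\varepsilon^2).$$

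Also $y_{\mathcal A}=O(\varepsilon^2)$, and $\varepsilon^2=o(x_\nu)$ by (4.4). Therefore $r=(1+o(1))x_\nu/G_{\nu\nu}>0$, and

$$y_j=\big(G_{j\nu}/G_{\nu\nu}+o(1)\big)x_\nu<0,\qquad1\le j<\nu.$$

It follows that

$$x_j^+=\delta x_j\quad(1\le j<\nu),\qquad x_\nu^+=x_\nu\big(1+O(x_1^{s-1})\big).$$

Since $\delta\asymp x_1$, this is (4.5). If $n=\nu$, then (2.6) and (4.4) give $\delta=x_1(1+O(x_1^\gamma))$, which yields the sharper bound. Continuity holds because all $\theta_i$ are continuous on the admissible set near $x^*$.

Finally, (2.4), (2.6) and (4.1) give

$$\varepsilon^+\le\Big(\frac{\|G\|}{G_{\nu\nu}}+o(1)\Big)x_\nu^+,\qquad g_j(x^+)\ge\Big(\frac{H_{j1}|G_{1\nu}|}{G_{\nu\nu}}+o(1)\Big)x_\nu^+\quad(j\in\mathcal N).$$

The leading coefficients are positive and independent of $\Gamma$. Thus $x^+$ satisfies (4.3) if $\Gamma$ is large enough for each of the finitely many labellings. $\square$

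We also require $\Gamma\ge2$ and $\Gamma\ge2/H_{ij}$ for $i,j\in\mathcal N$. The next theorem turns the recursion (4.5) into actual runs. Its second part uses the classical Lyapunov–Perron device of summing the remainders over the future.

**THEOREM 4.1.** *Let $\nu\ge2$ and $s_{\nu-1}<s\le s_\nu$, and assume (4.1).*

*i) If $s<s_\nu$, there is an open set of positive starting points, with $x^*$ in its closure, from which the r-order is exactly $s_\nu$.*

*ii) If $n=\nu$ and all entries of $H$ are at least $21$, there is a run with $\varepsilon_{k+1}\asymp\varepsilon_k^{s_\nu}$. If in addition $\nu=2$, there is a run with $\varepsilon_{k+1}\asymp\varepsilon_k^s$ for all even $k$.*

*Proof.* i) Fix a small $\eta>0$ and let $L$ be large. Consider the positive starting points satisfying

$$|\ell-L\xi|<\eta L\xi\ \text{ componentwise},\qquad |x_i-x_i^*|<x_1^2\quad(i\notin\mathcal N).$$

They form a nonempty open set on which (4.3) holds. Let $C$ bound $\|\pi\|_\infty$ in (4.5). We show by induction that, with the successive labellings, $x^k$ satisfies (4.3) and

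$$|\ell^k-L\lambda^k\xi|\le\Big(\eta L+C\sum_{i=1}^k\lambda^{-i}\Big)\lambda^k\xi\le2\eta L\lambda^k\xi. \tag{4.6}$$

For small $\eta$, (4.6) implies the bounds on $\ell$ in (4.4), and also $\ell^k_\nu\ge\frac12(s+\lambda)\ell^k_1$. For large $L$, the latter inequality and (4.3) imply $x_\nu<g_\nu^s$. Thus $x^k$ is admissible. Lemma 4.1, together with $B\ge0$, $B\xi=\lambda\xi$ and $\xi\ge\mathbf 1$, completes the induction.

Consequently $|\log\varepsilon_k|\asymp\lambda^k$. The union of these sets over all large $L$ has the stated properties.

ii) Let $\zeta=\xi$ for the first assertion and $\zeta=(1,s)^T$ for the second. Put $\bar\ell^k=LB^k\zeta$. In the second case $B\zeta=(s,2)^T$ and $B^2=2I$, so $\bar\ell_2^k/\bar\ell_1^k$ alternates between $s$ and $2/s\ge s$. In both cases

$$\bar\ell_1^{k+1}=\bar\ell_\nu^k\ge s\bar\ell_1^k,\qquad\bar\ell_1^k\ge Ls^k.$$

For large $L$, every point with $\|\ell-\bar\ell^k\|_\infty\le1$ is admissible. Indeed, (4.3) and the bounds on $\ell$ hold by the choices of $\Gamma$ and $\gamma$. Further, $\ell_\nu\ge s\ell_1-3$, so

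$$x_\nu\le\exp(3)\,x_1^s<(21x_1)^s\le g_\nu^s.$$

Let $\pi_k(\ell)$ be the remainder in (4.5) for the labelling at step $k$. On sequences $(z^k)_{k\ge0}$ in $[-1,1]^\nu$, define

$$(\mathcal Tz)^k=-\sum_{j\ge k}B^{k-j-1}\pi_j(\bar\ell^j+z^j).$$

Since $\|B^{-1}\|_\infty\le2$, these series are dominated by a constant multiple of $\sum_{j\ge0}2^j\exp(-\gamma Ls^j)$, which tends to zero as $L\to\infty$. For large $L$, therefore, $\mathcal T$ is a continuous map of a compact convex set into itself, in the product topology. By the Schauder–Tychonoff theorem it has a fixed point.

This fixed point satisfies $z^{k+1}=Bz^k+\pi_k(\bar\ell^k+z^k)$. Hence $\ell^k=\bar\ell^k+z^k$ describes a run of the method, and $-\log\varepsilon_k=\bar\ell_1^k+O(1)$. Both assertions follow. $\square$

The matrices (4.2), with $n=\nu$, $b=0$ and $\mu$ large, meet the assumptions of part ii). Together with Theorem 3.1, this determines the thresholds.

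**COROLLARY 4.1.** *Let $1<s\le2$ and $\nu\ge1$. The method with exact solves converges q-quadratically, from every positive starting point, on all problems with $A^TA\ge0$ entrywise and at most $\nu$ degenerate indices if and only if $s>s_\nu$. It does so on all problems with $A^TA\ge0$ if and only if $s\ge(1+\sqrt5)/2$. Both statements remain true with $A\ge0$ in place of $A^TA\ge0$.*

## 5. Matrices of arbitrary sign

For $s\le\sqrt2$, Theorem 4.1 already shows that the q-order $s$ is sharp. One fixed problem covers all remaining exponents. Choose $A$ and $b$ such that

$$H=\begin{pmatrix}2&-1&-1\\-1&2&5\\-1&5&15\end{pmatrix},\qquad g(x)=Hx+(0,0,1)^T. \tag{5.1}$$

The leading minors of $H$ are $2,3,3$. We have $x^*=0$, $\mathcal N=\{1,2\}$ and $\mathcal A=\{3\}$. Because $H_{13}<0$, a stretch of quadratic steps can bring $g_1/x_1$ back to zero. We choose the starting point so that $g_1$ lands in $(0,x_1^s)$ infinitely often.

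Let $\sqrt2<s<2$. Write $x=z(u,1,t)^T$ and $\omega=5-u+15t$, so that

$$g_1=z(2u-1-t),\qquad g_2=z(2-u+5t),\qquad g_3=1+z\omega.$$

For a small $\bar z>0$, let $\mathcal R$ be the set of $x>0$ with

$$z\le\bar z,\qquad\tfrac32\le u\le\tfrac52,\qquad g_1>0,\qquad g_2\ge z^s.$$

On $\mathcal R$ we have $t<4$, $\varepsilon\asymp z$, $\theta_2=0$ and $\theta_3=g_3/x_3$. Put $v=g_1/x_1^s$. Then $\theta_1=0$ if $v\ge1$, and $\theta_1=g_1/x_1$ if $v<1$. The next two lemmas describe these two cases. All constants below are independent of $\bar z$, once it is small.

**LEMMA 5.1.** *If $x\in\mathcal R$ and $v\ge1$, then*

$$u^+=u,\qquad t^+=t\,\Phi(u,t,z),\qquad z^+=z^2\Delta(u,t,z), \tag{5.2}$$

*and $g_2(x^+)\ge(z^+)^s$. The functions $\Phi$ and $\Delta$ are smooth on $[\frac32,\frac52]\times[0,4]\times[0,\bar z]$, where they satisfy $\Delta\ge1$, $\frac32\le\Phi\le17$ and $\partial_t\Phi>0$.*

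*Proof.* Solving (2.2) gives

$$y=y_3(-1,-3,1)^T,\qquad y_3=\frac{z^2t\omega}{1+z\omega+zt}>0.$$

Thus (5.2) holds with

$$\Delta=\|(u,1,t-y_3/z)\|,\qquad\Phi=1+\frac{(1-z\Delta)\,\omega}{\Delta(1+z\omega+zt)}.$$

At $z=0$ we have $\Phi=1+\omega/\sqrt{u^2+1+t^2}$. Its derivative in $t$ has the sign of $15(u^2+1)-t(5-u)>0$, and its values lie in $[1.9,16.9]$. The stated bounds follow by continuity. Finally, $g_2/z$ increases in this step and $z$ decreases, so $g_2\ge z^s$ is preserved. $\square$

**LEMMA 5.2.** *Let $x\in\mathcal R$ with $-12\le\log v\le-1$, and put $a=g_1/z$ and $h=z^2/g_1$. Then $x^+\in\mathcal R$ and*

$$u^+=2+hF_1,\qquad t^+=hF_2,\qquad z^+=g_1F_3. \tag{5.3}$$

*Here the $F_i$ are smooth functions of $(u,a,h)$ on a fixed compact neighbourhood of $[\frac32,\frac52]\times\{(0,0)\}$, and $F_2,F_3>0$.*

*Proof.* Both $a\asymp z^{s-1}$ and $h\asymp z^{2-s}$ are small, and we have $z=ah$ and $t=2u-1-a$. With $y=g_1(Y_1,Y_2,hY_3)^T$, the system (2.2) becomes

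$$\begin{aligned}(2+a/u)Y_1-Y_2-hY_3&=1,\\-Y_1+2Y_2+5hY_3&=0,\\(1+ah\omega)Y_3+ta(-Y_1+5Y_2+15hY_3)&=t\omega.\end{aligned}$$

At $a=h=0$ it is nonsingular, with solution $(\frac23,\frac13,t\omega)$. Hence $Y$ is smooth and positive nearby, and $P(y)=y$.

Put $\tilde\Delta=\|(u,1,t)-a(Y_1,Y_2,hY_3)\|$. Then $\delta=ah\tilde\Delta$ and

$$x^+=g_1\big[h\tilde\Delta\,(u,1,t)+(1-\delta)(Y_1,Y_2,hY_3)\big]^T.$$

Since $Y_1=2Y_2$ whenever $h=0$, this proves (5.3).

We also have $g_2(x^+)=\delta g_2\ge z^2$, whereas $(z^+)^s=O(z^{s^2})$ and $s^2>2$. So $g_2(x^+)\ge(z^+)^s$. The other conditions defining $\mathcal R$ follow from (5.3). $\square$

To repeat such steps we use nested curves with a bound on their tangents, as is standard in hyperbolic dynamics. Fix a small $\eta>0$. An *arc* is a $C^1$ curve $x(\alpha)\in\mathcal R$, $-12\le\alpha\le-1$, such that

$$\log v=\alpha,\qquad|u'|+|z'/z|\le\eta.$$

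**LEMMA 5.3.** *If $\eta$ and then $\bar z$ are chosen small enough, every arc contains a closed subcurve that is mapped onto an arc by some positive number of iterations.*

*Proof.* Along an arc, $a'/a$ and $g_1'/g_1$ are $1+O(\eta)$, while $h'/h=-1+O(\eta)$. Let $(u_0,t_0,z_0)$ be the coordinates after one step. By (5.3), for small $\eta$ and $\bar z$,

$$t_0=O(\bar z^{2-s}),\qquad u_0'=O(t_0),\qquad-\tfrac54\le t_0'/t_0\le-\tfrac34,\qquad|z_0'/z_0|\le\tfrac54.$$

Now apply the formulas (5.2) repeatedly, obtaining points $(u_0,t_i,z_i)$. We check below that these are true iterates on the subcurve we select. Put $\chi_i=t_i/(2u_0-1)$, and let $j\ge1$ be the first index with $\max_\alpha\chi_j>1$. This index exists because $\Phi\ge\frac32$. For $i<j$ we have $t_i\le4$, so all the points up to index $j$ are defined. Moreover $j=O(\log(1/t_0))$ at every $\alpha$.

Let $T_i=t_i'/t_i$ and $Z_i=z_i'/z_i$. Differentiating (5.2) gives, for $i<j$,

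$$T_{i+1}=\Big(1+t_i\frac{\partial_t\Phi}{\Phi}\Big)T_i+O(t_0+z_i|Z_i|),\qquad Z_{i+1}=O(1+|T_i|+|Z_i|).$$

There is therefore a constant $C$, independent of $j$, such that

$$|T_i|+|Z_i|\le C^{i+1},\qquad z_i\le\bar z(C\bar z)^i,\qquad0\le i\le j. \tag{5.4}$$

The remainders in the recursion for $T_i$ add up to $O(t_0\log(1/t_0)+\bar z)$, which tends to zero with $\bar z$. The factor multiplying $T_i$ is at least one. By induction, $T_i\le-\frac12$ for $i\le j$, and hence $(\log\chi_j)'\le-\frac13$. It follows that

$$1<\chi_j(-12)\le17,\qquad\chi_j(-1)\le17\exp(-11/3)<\tfrac12.$$

The function

$$v_j=(2u_0-1-t_j)\,u_0^{-s}z_j^{1-s}$$

is thus negative at $\alpha=-12$ and larger than one at $\alpha=-1$. Choose a closed interval $J$ that $v_j$ maps onto $[\exp(-12),\exp(-1)]$.

On $J$ we have $\chi_j<1$, so $\chi_i\le\frac23$ for $i<j$. At those earlier points $g_1\ge2z_i/3\ge x_1^s$. By Lemma 5.1, all $j$ steps are therefore true steps of the method, and all the points belong to $\mathcal R$.

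On $J$ we also have $t_j\ge1$, and so $(2u_0-1-t_j)'\ge\frac14$. Consequently, for some $c>0$,

$$v_j'\ge c\,z_j^{1-s}-O(|u_0'|+|Z_j|).$$

By (5.4), for small $\bar z$ the right-hand side exceeds $(|u_0'|+|Z_j|)/\eta$, uniformly in $j$. Since $0<v_j<1$, the same lower bound holds for $(\log v_j)'$. The image of $J$, parametrized by $\log v_j$, is an arc. $\square$

We can now show that the order in [2, Theorem 3.1] is the best possible for every exponent.

**THEOREM 5.1.** *For every $s\in(1,2]$ there are a problem (1.1), with $n\le3$ and two degenerate indices, and a positive starting point such that the method with exact solves satisfies*

$$\limsup_{k\to\infty}\frac{\varepsilon_{k+1}}{\varepsilon_k^s}>0.$$

*For $s>\sqrt2$, the problem can be taken to be (5.1).*

*Proof.* For $s\le\sqrt2$, apply Theorem 4.1 ii) with $\nu=2$. For $s=2$, every run on (5.1) has $x^*=0$, and so eventually $\varepsilon^+\ge\delta\varepsilon\ge\varepsilon^2/2$.

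Let $\sqrt2<s<2$. Keeping $u=2$ and a small $z$ fixed, and varying $t$, gives an arc. Repeated use of Lemma 5.3 yields nested nonempty compact intervals of its parameter. A parameter in their intersection gives a run that meets an arc infinitely often. At each such iterate, (5.3) gives

$$\varepsilon^+\ge z^+\asymp g_1\asymp\varepsilon^s.\qquad\square$$

Two questions remain open. The slow steps just constructed are far apart, so Theorem 5.1 does not determine the worst r-order for general matrices. For nonnegative matrices and $s_{\nu-1}<s<s_\nu$ with $\nu\ge3$, we have shown only that the worst q-order lies in $[s,s_\nu]$.

## REFERENCES

[1] S. Bellavia, J. Gondzio, B. Morini, *Computational experience with numerical methods for nonnegative least-squares problems*, Numer. Linear Algebra Appl., 18 (2011), pp. 363–385.

[2] S. Bellavia, M. Macconi, B. Morini, *An interior point Newton-like method for nonnegative least squares problems with degenerate solution*, Numer. Linear Algebra Appl., 13 (2006), pp. 825–846.

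[3] T.F. Coleman, Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[4] F. Facchinei, A. Fischer, C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[5] M. Heinkenschloss, M. Ulbrich, S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Program., 86 (1999), pp. 615–635.

[6] C. Kanzow, A. Klug, *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*, Comput. Optim. Appl., 35 (2006), pp. 177–197.

[7] R.D.C. Monteiro, S.J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[8] J.M. Ortega, W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
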